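\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumitem}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sL}{\mathbb L}
\newcommand{\sU}{\mathbb U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathbf I}
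\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Exact error asymptotics and the critical window]{Exact Error Asymptotics and the Critical Window in Semi-Supervised Learning:\\ A Study of Multi-Class Contextual Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study node classification in the Contextual Stochastic Block Model (CSBM) with $K$ classes, general connection probabilities, and Gaussian features of arbitrary dimension with unknown means. For two symmetric classes, Wang and Wang found the exponent of the optimal error rate and the first-order threshold for exact recovery. We determine the optimal error rate itself, up to a factor $1+o(1)$, whenever the optimal number of errors diverges. We also give a necessary and sufficient condition for exact recovery, and the limit of the best success probability inside the critical window. In the model of Wang and Wang this limit is $\lambda\mathsf K_1(\lambda)$, where $\mathsf K_1$ is a modified Bessel function, and exact recovery is possible on the threshold itself. A polynomial-time spectral estimator with shrunken centroids attains the optimal error rate without model parameters or revealed labels, and a final assignment step attains the best success probability. A trained linear Graph Convolutional Network with optimal self-loops attains the optimal exponent in low dimension, but loses an explicit constant factor.
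\end{abstract}

\maketitle

\section{Introduction}

Graph Neural Networks classify a node by combining its own features with those of its neighbors. To judge how well they do so, one needs a data model in which the best possible accuracy can be computed. The standard choice is the \emph{Contextual Stochastic Block Model} (CSBM) of \cite{DSMM}, where the same hidden labels generate a graph from a \emph{Stochastic Block Model} (SBM) and features from a \emph{Gaussian Mixture Model} (GMM).

Wang and Wang \cite{WW} studied \emph{semi-supervised} classification of $m$ test nodes in the CSBM with two symmetric classes and degrees of order $q\to\infty$. They found a rate function $I$ such that, below the threshold for exact recovery, the optimal fraction of errors is $e^{-(I+o(1))q}$. For $q=\log m$, they showed that exact recovery is possible if $I>1$ and impossible if $I<1$. We address four questions that these results leave open.
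\begin{enumerate}
\item What is the optimal error rate itself, beyond its exponent?
\item What is the best probability of exact recovery at the threshold?
\item What replaces $I$ for several classes whose means have arbitrary geometry in high dimension?
\item Which estimators remain optimal at this precision, and how many revealed labels do they need?
\end{enumerate}

\subsection{Related work}
Below, $N$ is the number of nodes and $d$ is the feature dimension.

\subsubsection*{Unsupervised learning on \emph{CSBM}}
Abbe, Fan and Wang \cite{AFW} obtained the error exponent and the first-order threshold for two symmetric classes in any dimension, and \cite{WW} builds on their analysis. For more classes, exponents and first-order thresholds appear in \cite{BTB,DFF,ADJP}, following the Chernoff--Hellinger theory of \cite{AS}. These are expressed through the true feature distributions, so they do not include the cost of learning high-dimensional means.

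\subsubsection*{Finer asymptotics for \emph{SBM}}
Without features, Mossel, Neeman and Sly \cite{MNS} gave a necessary and sufficient condition for exact recovery of a planted bisection. Zhou and Li \cite{ZL} and Zhou \cite{Zh} attain the oracle error rate up to a constant factor in general block models.

\subsubsection*{High-dimensional Gaussian mixtures}
Without a graph, first-order thresholds are due to Ndaoud \cite{Nd} and X.~Chen and Yang \cite{XCY}. J.~Chen and Yang \cite{JCY} recently found the minimax exponent over all mixtures with a given minimum separation, allowing $K$ to grow. For fixed $K$, our exponent is optimal for each configuration of means, and it can be four times theirs (Section~\ref{sec:compare}). The work closest to our critical-window results is that of Xie and Huo \cite{XH}. For mixtures with independent labels and $d=O(N)$, they prove a Poisson limit for the number of errors and a minimax success probability of the form $e^{-\lambda}$. They also allow an unknown noise level and group-structured means, which we do not consider. We include the graph, allow every $d$, and treat the whole range below the window. With prescribed class sizes, as in \cite{WW}, the limit law also turns out to be different.

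\subsubsection*{Estimation techniques}
Our estimator combines known ideas: Lloyd iterations from a spectral start \cite{LZ,Nd}, leave-one-out likelihood refinement \cite{GMZZ}, and the matrix shrinkage of Efron and Morris \cite{EM}. A similar reweighting of class means is used for supervised multi-task learning in \cite{TCP}. Our tail estimates follow the tilting method of Bahadur and Ranga Rao \cite{BR}.

\subsection{Main contributions}
Our results are stated through one explicit quantity $R$, defined in \eqref{eq:R}.
\begin{enumerate}
\item If $mR\to\infty$, the optimal expected fraction of errors is $(1+o(1))R$. The degrees may diverge arbitrarily slowly, and $d$ is unrestricted.
\item Exact recovery is possible if and only if $mR\to0$. When $mR$ is of constant order, we find the limit of the best success probability.
\item Polynomial-time estimators attain these limits. The optimal error rate needs no revealed labels.
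\item It is asked in \cite{WW} whether a Graph Convolutional Network (GCN) is optimal below the threshold. For a trained linear GCN in low dimension, we show that the exponent is optimal and the constant is not.
\end{enumerate}

\section{Preliminaries}

\subsection{Node classification}
The nodes $\cV=[N]$ have labels $y\in[K]^N$. Class $k$ has $N_k$ nodes, and $\gamma_k\coloneqq N_k/N$. The nodes are split into a revealed set $\cV_\sL$ of size $n\ge0$ and a test set $\cV_\sU$ of size $m=N-n$. The \emph{mismatch ratio} of an estimator $\wh y$ is
\[
\psi_m(y,\wh y)\coloneqq\frac1m\min_{\varpi}\big|\{i\in\cV_\sU:\varpi(\wh y_i)\ne y_i\}\big|,
\]
where $\varpi$ ranges over the permutations of $[K]$.

\begin{definition}[Exact recovery]
An estimator achieves exact recovery if $\P(\psi_m(y,\wh y)=0)\to1$.
\end{definition}

\subsection{Contextual Stochastic Block Model}
\begin{definition}[CSBM]
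Fix a symmetric matrix $p\in(0,1)^{K\times K}$ and $M_0\in\R^{d\times K}$. Let $M=[\mu_1,\dots,\mu_K]=OM_0$, where $O$ is a Haar orthogonal matrix independent of $y$. Given $y$ and $M$, draw independently
\[
A_{ij}=A_{ji}\sim\mathrm{Ber}(p_{y_iy_j})\quad(i<j),\qquad x_i=\mu_{y_i}+z_i,\quad z_i\sim\cN(0,\Id_d),
\]
and set $A_{ii}=0$. The matrices $X,Z\in\R^{N\times d}$ have rows $x_i^\top$ and $z_i^\top$.
\end{definition}
The Gram matrix $\Gamma\coloneqq M^\top M$ is deterministic and may be singular.

\subsection{Semi-supervised learning on graph}
\begin{definition}[Semi-supervised CSBM]
The revealed labels $y_\sL$ are fixed. The test labels $y_\sU$ are uniform among the vectors with prescribed class sizes $m_1,\dots,m_K$. An estimator observes $(A,X,y_\sL)$.
\end{definition}
The model of \cite{WW}, which we call the \emph{binary model}, has $K=2$, $N_1=N_2$, $m_1=m_2$, and $\mu_1=-\mu_2=\theta\mu$ with $\mu$ uniform on the unit sphere. Its edge probabilities are $p_{11}=p_{22}=\alpha=aq/m$ and $p_{12}=\beta=bq/m$. With $\tau=n/N$, its parameters and rate function are
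\begin{equation}\label{eq:binary}
a_\tau=\frac a{1-\tau},\qquad b_\tau=\frac b{1-\tau},\qquad c_\tau=\frac{\theta^4}{q(\theta^2+d/N)},\qquad I_\tau=\frac{(\sqrt{a_\tau}-\sqrt{b_\tau})^2+c_\tau}2.
\end{equation}

\section{Main results}
The following assumption is in force throughout. All parameters except $K$ may depend on $N$.

\begin{assumption}[Asymptotics]\label{ass}
The number $K\ge2$ is fixed, $m\to\infty$, $q\to\infty$ and $q=N^{o(1)}$. With $\theta\coloneqq\max_k\|\mu_k\|$, for all $k,\ell$ and all $k'\ne k$,
\[
\gamma_k\asymp1,\qquad \frac{m_k}m=\gamma_k+o(1),\qquad p_{k\ell}\asymp\frac qN,\qquad \|\mu_k-\mu_{k'}\|\asymp\theta,\qquad \frac{\theta^4}{\theta^2+d/N}\asymp q.
\]
\end{assumption}
Every $d\ge1$ is allowed, and so is $n=0$. The features enter through an \emph{effective Gram matrix} $H$:
\[
S\coloneqq\diag(d/N_1,\dots,d/N_K),\qquad H\coloneqq\Gamma(\Gamma+S)^{-1}\Gamma,\qquad \Delta_{k\ell}^2\coloneqq(e_k-e_\ell)^\top H(e_k-e_\ell).
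\]
For $k\ne\ell$ and $t\in[0,1]$, define the \emph{rate function}
\[
I_{k\ell}(t)\coloneqq\sum_{\nu=1}^KN_\nu\big[(1-t)p_{k\nu}+tp_{\ell\nu}-p_{k\nu}^{1-t}p_{\ell\nu}^t\big]+\frac{t(1-t)}2\Delta_{k\ell}^2.
\]
It is strictly concave. Let $t_{k\ell}=1-t_{\ell k}$ be its maximizer, and put
\begin{equation}\label{eq:R}
R_{k\ell}=R_{\ell k}\coloneqq\frac{\gamma_k^{1-t_{k\ell}}\gamma_\ell^{t_{k\ell}}}{\sqrt{2\pi|I_{k\ell}''(t_{k\ell})|}}\,e^{-I_{k\ell}(t_{k\ell})},\qquad R\coloneqq\sum_{k\ne\ell}\frac{R_{k\ell}}{t_{k\ell}}.
\end{equation}
The last sum runs over ordered pairs.

\subsection{Information-theoretic limits}
The parameters lie in the \emph{critical window} if every $t_{k\ell}$ converges and $mR_{k\ell}\to\lambda_{k\ell}\in[0,\infty)$. In limiting formulas, $t_{k\ell}$ denotes the limit. Give the arcs $k\to\ell$ of the complete directed graph on $[K]$ independent weights $\xi_{k\ell}\in(-\infty,\infty]$ with
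\[
\P(\xi_{k\ell}>x)=\exp\big(-\lambda_{k\ell}\,e^{t_{k\ell}x}/t_{k\ell}\big),\qquad x\in\R,
\]
and define
\begin{equation}\label{eq:Phi}
\Phi\coloneqq\P(\text{every directed cycle of length at least $2$ has positive total weight}).
\end{equation}
The next two theorems apply even to estimators that know $\Gamma$, $p$ and the class sizes.

\begin{theorem}[Impossibility]\label{thm:imp}
In the critical window, every estimator satisfies $\limsup\P(\psi_m=0)\le\Phi$. If $mR\to\infty$, every estimator satisfies $\P(\psi_m=0)\to0$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $mR\to\infty$, every estimator satisfies $\E\psi_m\ge(1-o(1))R$.
\end{theorem}

The idea behind both proofs is that, even with the means integrated out, relabeling a few nodes changes the log-likelihood by a sum of single-node margins, up to an additive $o(1)$. The small margins form Poisson processes, and $\xi_{k\ell}$ is the cost of the cheapest move from class $k$ to class $\ell$. Since the class sizes are fixed, moves must form cycles, which gives \eqref{eq:Phi}. When many nodes are ambiguous, the size constraint is of negligible help, which gives Theorem~\ref{thm:lower}.

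\subsection{Optimal spectral estimator}
\subsubsection{The construction of the estimator}
Let $G\coloneqq XX^\top-d\,\Id_N$. For a labeling $\sigma$ of some of the nodes, let $B_\sigma\in\R^{N\times K}$ have entries $\one\{\sigma_j=k\}/|\sigma^{-1}(k)|$, with zero rows at the remaining nodes.

The routine $\mathrm{Init}(X)$ clusters the rows of the best rank-$K$ approximation of $G$ by $K$-means, with the centers chosen optimally among the rows. This takes polynomial time and is within a factor $2$ of the unrestricted optimum. It then applies the following Lloyd step nine times:
\begin{equation}\label{eq:lloyd}
\sigma_i\leftarrow\argmax_k\big\{(GB_\sigma)_{ik}-\tfrac12(B_\sigma^\top GB_\sigma)_{kk}\big\}\quad\text{for all }i.
\end{equation}
To score node $i$, let $\sigma=\sigma^{(i)}$ be the output of $\mathrm{Init}$ on $X_{-i}$, the features of the other nodes. With $\wh N_k=|\sigma^{-1}(k)|$, set
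\[
\wh\Gamma=(B_\sigma^\top GB_\sigma)_+,\qquad \wh S=\diag(d/\wh N_k),\qquad \wh V=[\wh v_1,\dots,\wh v_K]=X^\top B_\sigma(\wh\Gamma+\wh S)^{-1}\wh\Gamma,\qquad \wh p=B_\sigma^\top AB_\sigma,
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero. The $\wh v_k$ are shrunken centroids. The scores are
\begin{equation}\label{eq:score}
\wh f_i(k)=\langle x_i,\wh v_k\rangle-\tfrac12\|\wh v_k\|^2,\qquad
\wh s_i(k)=\log\frac{\wh N_k}N+\wh f_i(k)+\sum_{j\ne i}\big(A_{ij}\log\wh p_{k\sigma_j}-\wh p_{k\sigma_j}\big).
\end{equation}
Ties are broken by a fixed rule, and undefined quantities are set to zero.

\begin{algorithm}
\caption{Partition via shrunken spectral scores}\label{alg}
\begin{algorithmic}
\Require $A$, $X$, $K$.
\State Compute $\sigma^{(0)}=\mathrm{Init}(X)$.
\State For each $i$, compute $\sigma^{(i)}=\mathrm{Init}(X_{-i})$ and rename its clusters to agree best with $\sigma^{(0)}$.
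\State Compute the scores \eqref{eq:score}.
\Ensure $\wh y_i=\argmax_k\wh s_i(k)$ for $i\in\cV_\sU$.
\end{algorithmic}
\end{algorithm}

When the $m_k$ are known, we also consider the estimator $\widetilde y$ that maximizes $\sum_{i\in\cV_\sU}\wh s_i(\sigma_i)$ over labelings with these class sizes. This is an assignment problem, so it takes polynomial time. If the $m_k$ are not all equal, the clusters must be named first. For this we fix one revealed node of each class and give its label to the cluster in which it scores highest.

\subsubsection{The optimal error rate and the critical window}
\begin{theorem}\label{thm:ach}
Let $\wh y$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}[label=(\alph*)]
\item (Optimal). $\E\psi_m(y,\wh y)\le(1+o(1))R$.
\item (Exact). Exact recovery is possible if and only if $mR\to0$, and then $\wh y$ achieves it.
\item (Critical). In the critical window, $m\psi_m(y,\wh y)$ converges in law to a Poisson variable with mean $\lambda=\lim mR$. If the $m_k$ are all equal, or if every class has a revealed node, then $\P(\psi_m(y,\widetilde y)=0)\to\Phi$.
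\end{enumerate}
\end{theorem}

These bounds match Theorems~\ref{thm:imp} and~\ref{thm:lower}. In the model of \cite{WW} they take the following form.

\begin{corollary}[Binary model]\label{cor}
Let $a_\tau,b_\tau,c_\tau\asymp1$, with $\tau=0$ allowed, and put $v_\tau=\sqrt{a_\tau b_\tau}\log^2(a/b)+4c_\tau$. Then
\[
R=\sqrt{\frac2{\pi v_\tau q}}\;e^{-I_\tau q}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $mR\to\infty$, the smallest possible value of $\E\psi_m$ is $(1+o(1))R$.
\item Exact recovery is possible if and only if $I_\tau q-\log m+\frac12\log\log m\to+\infty$. In particular, it is possible when $q=\log m$ and $I_\tau=1$.
\item If $mR\to\lambda\in(0,\infty)$, the best probability of exact recovery tends to
\[
\int_0^\infty e^{-u-\lambda^2/(4u)}\,du=\lambda\mathsf K_1(\lambda),
\]
where $\mathsf K_1$ is the modified Bessel function of the second kind.
\end{enumerate}
\end{corollary}
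At $\lambda=1$, for example, $\widetilde y$ succeeds with limiting probability about $0.60$, while the node-by-node rule $\wh y$ succeeds with limiting probability $e^{-1}\approx0.37$.

\subsubsection{Comparison with the unsupervised regime}\label{sec:compare}
For given $N_1,\dots,N_K$, $p$, $\Gamma$ and $d$, the quantity $R$ does not depend on $n$. So when $mR\to\infty$ and the whole of $(A,X)$ is observed, revealed labels do not improve the optimal error rate even by a constant factor.

If all $p_{k\ell}$ are equal, the graph carries no information and our results describe the Gaussian mixture alone. The exponent of the pair $k,\ell$ is then $\Delta_{k\ell}^2/8$. With $u=e_k-e_\ell$, the Cauchy--Schwarz inequality gives
\[
\frac{\Delta_{k\ell}^2}8\ge\frac{(u^\top\Gamma u)^2}{8\,u^\top(\Gamma+S)u}=\frac{\|\mu_k-\mu_\ell\|^4}{8\,(\|\mu_k-\mu_\ell\|^2+d/N_k+d/N_\ell)}.
\]
The right side is the pairwise exponent in \cite[Theorem~1]{JCY}. The inequality can be strict because other classes help to locate the direction $\mu_k-\mu_\ell$. For three equal classes with means $-\theta\mu,0,\theta\mu$ and $d/N\gg\theta^2$, the two sides for an adjacent pair are asymptotic to $\theta^4N/(12d)$ and $\theta^4N/(48d)$.

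\subsection{Performance of linear GCN with gradient-based training}
Consider the binary model with labels $\pm1$. Let $A_{\cdot\sL}$ consist of the columns of $A$ indexed by $\cV_\sL$. One gradient step from $w=0$ on the loss $\frac12\|(AXw-y)_\sL\|^2$ gives $\wh w=X^\top A_{\cdot\sL}y_\sL$. With the optimal self-loop weight of \cite{WW}, define
\[
\wh y_{\mathrm{GCN}}=\sign\big((A+\rho\Id_N)X\wh w\big),\qquad\rho=\frac{2c_\tau q}{\log(a/b)}.
\]
This is a simplified form of the network trained in \cite{WW}, which starts from random weights and estimates $\rho$.

\begin{theorem}\label{thm:gcn}
Fix positive constants $a\ne b$, $c_\tau$ and $\tau<1$, and let $d=N^{o(1)}$. For every test node $i$,
\[
\frac{\P(\wh y_{\mathrm{GCN},i}\ne y_i)}R\longrightarrow\exp\Big(\frac{\sqrt{a_\tau b_\tau}\,\log^2(a/b)}{8c_\tau}\Big)>1.
\]
\end{theorem}
The network therefore attains the exponent $I_\tau$ below the threshold as well. It loses a constant factor because it sums the noisy features of the neighbors instead of their estimated labels.

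\section{Discussion and conclusion}
The product $mR$ governs the problem. It is the optimal expected number of errors when it diverges, and exact recovery is possible exactly when it vanishes. In between, the known class sizes become useful, and the best success probability is given by \eqref{eq:Phi}.

The results have some limits. We assume a fixed $K$, unit noise covariance and $q=N^{o(1)}$; the last condition covers all degrees up to and well beyond the threshold. When $mR$ is bounded, we give only an upper bound on the optimal $\E\psi_m$. Finally, the features must separate every pair of classes, which extends the condition $c_\tau>0$ of \cite{WW}. For a pair separated only by the graph, the margin can be lattice-valued, and we expect the prefactor in \eqref{eq:R} to change.

\appendix

\section{Information-theoretic limits}\label{app:A}
The lemmas in the appendices are conditional on $y$, and their estimates are uniform in $y$ and in the nodes involved. Put
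\[
\omega^2=\theta^2+d/N,\qquad L=N^{1/10},\qquad\eps=\sqrt{L/N},\qquad Q=(\Gamma+S)^{-1}\Gamma,\qquad I_*=\min_{k\ne\ell}I_{k\ell}(t_{k\ell}).
\]
By Lemma~\ref{lem:scales}, there is a constant $t_0>0$ such that $t_{k\ell}\in[t_0,1-t_0]$, and
\begin{equation}\label{eq:scales}
\begin{gathered}
\theta^2\asymp\omega\sqrt q,\qquad q\lesssim\theta^2\le\omega^2\lesssim q+d/N,\qquad\|Q\|\lesssim\theta^2/\omega^2,\\
\|H\|\asymp\Delta_{k\ell}^2\asymp|I_{k\ell}''|\asymp I_*\asymp q,\qquad R\asymp q^{-1/2}e^{-I_*}.
\end{gathered}
\end{equation}
An event holds \emph{with overwhelming probability} (w.o.p.) if, for every fixed $C$, it eventually fails with probability at most $e^{-Cq}$. Such a failure probability is $o(R^r)$ for every fixed $r$. For example, a given node has degree at most $q^2$ w.o.p. We use the standard bound \cite[Theorem~4.6.1]{Ve}: a $d_1\times d_2$ standard Gaussian matrix $\Omega$ satisfies
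\begin{equation}\label{eq:gauss}
\|\Omega^\top\Omega-d_1\Id\|\lesssim\sqrt{d_1(d_2+u)}+d_2+u\quad\text{with probability at least }1-2e^{-u}.
\end{equation}

Throughout, $J$ is a set of at most $r$ nodes, with $r$ fixed. Let $B=B_y$, and let $B^J$ be $B$ with the rows in $J$ set to zero. Put $\bar M^J=X^\top B^J$ and $V^J=[v_1^J,\dots,v_K^J]=\bar M^JQ$. For $i\in J$, the \emph{oracle scores} are
\[
f_i^J(k)=\langle x_i,v_k^J\rangle-\tfrac12\|v_k^J\|^2,\qquad s_i^J(k)=\log\gamma_k+f_i^J(k)+\sum_{j\notin J}A_{ij}\log p_{ky_j}-\sum_\nu N_\nu p_{k\nu}.
\]
The \emph{margins} are $W_i^J(\ell)=s_i^J(y_i)-s_i^J(\ell)$, and $W_i=W_i^{\{i\}}$. Given $(M,X_{J^c})$, the vectors $W_i^J$, $i\in J$, are independent of each other and of the edges inside $J$. In the analysis we name the clusters of Algorithm~\ref{alg} by the permutation that best matches $\sigma^{(0)}$ to $y$, and we write $\wh W_i(\ell)=\wh s_i(y_i)-\wh s_i(\ell)$.

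The next four statements are proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:cent}
Given $M$, with probability at least $1-Ce^{-L}$,
\begin{gather*}
\|M^\top\bar M^J-\Gamma\|\lesssim\omega\eps,\qquad\|(\bar M^J)^\top\bar M^J-\Gamma-S\|\lesssim\omega\eps+|J|\omega^2/N,\\
\|M^\top V^J-H\|+\|(V^J)^\top V^J-H\|\lesssim q\eps.
\end{gather*}
\end{lemma}

\begin{lemma}[Sharp large deviations]\label{lem:ldp}
Condition on $(M,X_{J^c})$ satisfying Lemma~\ref{lem:cent}. Let $i\in J$, $y_i=k\ne\ell$ and $t=t_{k\ell}$, and fix $x\in\R$.
\begin{enumerate}[label=(\alph*)]
\item $\E e^{-tW_i^J(\ell)}\asymp e^{-I_{k\ell}(t)}$ and $\P(W_i^J(\ell)\le x)=(1+o(1))R_{k\ell}e^{tx}/(\gamma_kt)$.
\item If $\ell'\notin\{k,\ell\}$, then $\P(W_i^J(\ell)\le x,\ W_i^J(\ell')\le x)=o(R)$.
\end{enumerate}
\end{lemma}
By monotonicity, (a) remains true when $x$ is replaced by $x+o(1)$.

Let $\cL(y)$ be the likelihood of $(A,X)$ under the labels $y$, with $M$ integrated out. For $\sigma\in[K]^J$, let $y^\sigma$ be $y$ with its entries on $J$ replaced by $\sigma$. We call $\sigma$ a \emph{rearrangement} if it is a permutation of the entries of $y_J$.

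\begin{lemma}[Local likelihood]\label{lem:lik}
W.o.p., if $J$ spans no edge, then every rearrangement $\sigma$ satisfies
\[
\log\frac{\cL(y^\sigma)}{\cL(y)}=-\sum_{i\in J}W_i^J(\sigma_i)+o(1).
\]
\end{lemma}

\begin{proposition}\label{prop:poisson}
Let $\cU\subset\cV_\sU$ be deterministic. Suppose that $|\cU|\to\infty$, $|\cU|R_{k\ell}\to\lambda_{k\ell}<\infty$, and the $t_{k\ell}$ converge. Fix $T>0$, and let $\cS$ be the set of $i\in\cU$ whose two largest scores $\wh s_i(\cdot)$ differ by at most $T$.
\begin{enumerate}[label=(\alph*)]
\item The point processes $\{\wh W_i(\ell):i\in\cU,\ y_i=k\}\cap(-\infty,T]$, $k\ne\ell$, converge jointly, as finite point configurations, to independent Poisson processes with intensities $\lambda_{k\ell}e^{t_{k\ell}x}dx$.
\item With probability $1-o(1)$, no $i\in\cU$ has $\wh W_i(\ell)\le T$ for two different $\ell\ne y_i$.
\item $|\cS|=O_\P(1)$, and $\log(\cL(y^\sigma)/\cL(y))=-\sum_{i\in\cS}\wh W_i(\sigma_i)+o_\P(1)$ uniformly over rearrangements $\sigma$ of $y_\cS$.
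\end{enumerate}
\end{proposition}

We record three consequences. First, on the event in (b), a node $i\in\cU$ lies in $\cS$ exactly when $|\wh W_i(\ell)|\le T$ for some $\ell\ne y_i$, and its two best classes are then $y_i$ and $\ell$. Second, since $T$ is arbitrary in (a),
\begin{equation}\label{eq:xi}
\wh\xi_{k\ell}\coloneqq\min_{i\in\cU:\,y_i=k}\wh W_i(\ell)\quad\text{converges jointly in law to }\xi_{k\ell}\text{ in }(-\infty,\infty].
\end{equation}
Third, $\cS$ is a function of $(A,X)$. So the conditional law of $y_\cS$ given $(A,X,y_{\cS^c})$ is proportional to $\cL(y^\sigma)$ on the set of rearrangements.

\subsection{Impossibility for exact recovery}
\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Take $\cU$ as in Proposition~\ref{prop:poisson} and reveal $y_{\cS^c}$. Given any estimator, rename its classes to agree best with $y$ on $\cV_\sU\setminus\cS$. This set meets every class with probability $1-o(1)$. In that case, $\psi_m=0$ implies that the renamed estimator equals $y_\cS$ on $\cS$. Hence $\P(\psi_m=0)$ is at most $o(1)$ plus the success probability of the posterior mode of $y_\cS$. The mode fails whenever some rearrangement has $\cL(y^\sigma)>\cL(y)$.

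Suppose that some directed cycle has $|\wh\xi_{k\ell}|<T$ on all its arcs and total weight below $-1/T$. For each arc $k\to\ell$, move the node attaining $\wh\xi_{k\ell}$ to class $\ell$. Outside an event of probability $o(1)$, Proposition~\ref{prop:poisson}(b),(c) shows that this is a rearrangement of $y_\cS$ with larger likelihood. Almost surely no cycle has $\xi$-weight exactly zero. Using \eqref{eq:xi} and then letting $T\to\infty$, we obtain $\limsup\P(\psi_m=0)\le\Phi$. The choice $\cU=\cV_\sU$ proves the first claim.

If $mR\to\infty$, pass to a subsequence along which $t_{k\ell}$ and $R_{k\ell}/R$ converge, and take $|\cU|=\lfloor\lambda/R\rfloor$ for a fixed $\lambda$. Some pair has $\lambda_{k\ell}\ge c\lambda$. Then $\Phi\le\P(\xi_{k\ell}+\xi_{\ell k}>0)$, which tends to $0$ as $\lambda\to\infty$.
\end{proof}

\subsection{Information-theoretic lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
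By passing to subsequences, we may assume that $\E\psi_m\le R$ and that $t_{k\ell}$ and $R_{k\ell}/R$ converge. Fix $\lambda$, $T$ and $r$. The test set contains $(1+o(1))mR/\lambda$ disjoint blocks of size $\lfloor\lambda/R\rfloor$. Let $\cU$ be any of them. Proposition~\ref{prop:poisson} applies, with $\sum_{k\ne\ell}\lambda_{k\ell}/t_{k\ell}=\lambda$.

\emph{Step 1: removing the permutation.} Let $\mathrm{Err}$ count the errors in $\cU$ under the permutation that attains $\psi_m$. Let $\mathrm{Err}'$ count the errors in $\cS$ under the best permutation for $\cV_\sU\setminus\cS$. The two permutations agree if $|\cS|\le r$ and $\psi_m\le c$, for a small constant $c$. Since $\P(\psi_m>c)\le R/c\to0$,
\[
\E[\mathrm{Err}]\ge\E\big[\mathrm{Err}'\,\one\{|\cS|\le r\}\big]-o(1).
\]

\emph{Step 2: the posterior.} Reveal $y_{\cS^c}$, and name the clusters of Algorithm~\ref{alg} by matching $\sigma^{(0)}$ to $y_{\cS^c}$. By Lemma~\ref{lem:init}, this is our earlier naming with probability $1-o(1)$. For $k<\ell$, let $\cS_{k\ell}$ consist of the nodes of $\cS$ whose two best classes are $k$ and $\ell$, and put $h_i=\wh s_i(k)-\wh s_i(\ell)$ on it. Reveal also whether every node of every $\cS_{k\ell}$ has label $k$ or $\ell$, which is true with probability $1-o(1)$. Finally, reveal the number $n_{k\ell}$ of nodes in $\cS_{k\ell}$ with label $k$.

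By Proposition~\ref{prop:poisson}(c), the resulting posterior is within $o_\P(1)$ in total variation of the following law: the indicators $\one\{y_i=k\}$, $i\in\cS_{k\ell}$, are independent with means $1/(1+e^{-h_i})$, conditioned on their sums $n_{k\ell}$. Let $\mathfrak b_{k\ell}$ be the least expected number of errors on $\cS_{k\ell}$ under this law. It is at most $|\cS_{k\ell}|$, and it is a continuous function of $(h_i)$ and $n_{k\ell}$. The estimator counted by $\mathrm{Err}'$ depends only on revealed information. So Proposition~\ref{prop:poisson}(a), followed by $r\to\infty$, gives
\[
\liminf\E[\mathrm{Err}]\ge\sum_{k<\ell}\E\,\mathfrak b_{k\ell},
\]
where the right side is evaluated in the Poisson limit.

\emph{Step 3: the counts help little.} Write $t=t_{k\ell}$. In the limit, the points $h_i\in[-T,T]$ with label $k$ have intensity $\lambda_{k\ell}e^{th}$, and those with label $\ell$ have intensity $\lambda_{k\ell}e^{-(1-t)h}$. Given the locations $h_1,\dots,h_s$, the labels are therefore independent, and label $k$ has probability $1/(1+e^{-h_i})$.

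A rule that also sees $n_{k\ell}$ outputs one of $s+1$ fixed label vectors. The error count of each has mean at least $\sum_i(1+e^{|h_i|})^{-1}$, and it is sub-Gaussian with variance proxy $s/4$ by Hoeffding's lemma. The maximal inequality gives
\[
\E[\mathfrak b_{k\ell}\mid h]\ge\sum_i(1+e^{|h_i|})^{-1}-\sqrt{s\log(s+1)/2}.
\]
The sum has expectation
\[
\lambda_{k\ell}\int_{-T}^T\min\{e^{th},e^{-(1-t)h}\}\,dh\ge(1-e^{-t_0T})\Big(\frac{\lambda_{k\ell}}{t_{k\ell}}+\frac{\lambda_{\ell k}}{t_{\ell k}}\Big).
\]
The square root is at most $Cs^{2/3}$, so its expectation is at most $C_T\lambda^{2/3}$. These bounds hold for every sequence of blocks, hence for the block with the smallest $\E[\mathrm{Err}]$. Summing over the blocks gives $\liminf\E\psi_m/R\ge1-e^{-t_0T}-C_T\lambda^{-1/3}$. Let $\lambda\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Deferred proofs}\label{sec:deferred}
\begin{proof}[Proof of Lemma~\ref{lem:cent}]
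Write $\bar M^J=M\Theta+\Xi$. Here $\Theta=\Id+O(|J|/N)$ is diagonal, and $\Xi=Z^\top B^J$ has independent columns with laws $\cN(0,\Theta_{kk}\Id_d/N_k)$. By \eqref{eq:gauss}, with probability at least $1-Ce^{-L}$,
\begin{equation}\label{eq:Xi}
\|M^\top\Xi\|\lesssim\theta\eps,\qquad\|\Xi^\top\Xi-S\Theta\|\lesssim(\sqrt{dL}+L)/N\lesssim\omega\eps.
\end{equation}
Since $\theta^2/N\lesssim\omega\eps$, the first two bounds follow. The third follows from them, from \eqref{eq:scales}, and from $H=\Gamma Q=Q^\top(\Gamma+S)Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ldp}]
The vector $(f_i^J(\ell))_\ell$ is Gaussian with means $H_{k\ell}-H_{\ell\ell}/2+o(1)$ and covariance $H+o(1)$. It is independent of the edges. For a probability vector $w$ on $[K]$, put
\[
\mathcal I(w)=\sum_\nu N_\nu\Big[\sum_\ell w_\ell p_{\ell\nu}-\prod_\ell p_{\ell\nu}^{w_\ell}\Big]+\frac12\Big[\sum_\ell w_\ell H_{\ell\ell}-w^\top Hw\Big].
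\]
Then $\mathcal I((1-t)e_k+te_\ell)=I_{k\ell}(t)$. Multiplying the Gaussian and Bernoulli moment generating functions, and using $q^2/N\to0$, gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(-\sum_\ell w_\ell W_i^J(\ell)\Big)=(1+o(1))\,e^{-\mathcal I(w)}\,\gamma_k^{-1}\prod_\ell\gamma_\ell^{w_\ell}.
\end{equation}

(a) The first claim is a case of \eqref{eq:mgf}. Now tilt the law by $e^{-tW_i^J(\ell)}$. The feature part stays Gaussian, with mean $(\frac12-t)\Delta_{k\ell}^2+o(1)$ and variance $\Delta_{k\ell}^2+o(1)$. The edges stay independent, and an edge to class $\nu$ has probability $(1+O(q/N))p_{k\nu}^{1-t}p_{\ell\nu}^t$. So the tilted mean of $W_i^J(\ell)$ is $\log(\gamma_k/\gamma_\ell)+I_{k\ell}'(t)+o(1)=O(1)$, and its tilted variance is $|I_{k\ell}''(t)|+o(1)$. The edge terms are bounded, so Lemma~\ref{lem:llt} applies. Together with \eqref{eq:mgf}, it gives the second claim.

(b) For every $w$ supported on $\{k,\ell,\ell'\}$, Markov's inequality and \eqref{eq:mgf} bound the probability by $Ce^{-\mathcal I(w)}$. Call these three classes $1,2,3$, ordered so that $\Delta_{12}$ is the largest of the three distances. Put
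\[
w'=e_3+t_{31}(e_1-e_3),\qquad w''=e_3+t_{32}(e_2-e_3).
\]
Both $\mathcal I(w')$ and $\mathcal I(w'')$ are at least $I_*$. In the semi-inner product defined by $H$,
\[
\langle w'-w'',e_1-e_2\rangle_H=t_{31}\langle e_1-e_3,e_1-e_2\rangle_H+t_{32}\langle e_2-e_3,e_2-e_1\rangle_H.
\]
The two products on the right sum to $\Delta_{12}^2$, and both are nonnegative because $\Delta_{12}$ is the longest side. Hence $\|w'-w''\|_H\ge t_0\Delta_{12}$. The graph part of $\mathcal I$ is concave, so
\[
\mathcal I\Big(\frac{w'+w''}2\Big)\ge I_*+\frac18\|w'-w''\|_H^2\ge I_*+cq.
\]
Finally, $e^{-I_*-cq}=o(R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
The likelihood is a product of a graph factor and a feature factor. Suppose that $J$ spans no edge and that its degrees are at most $q^2$. Expanding $\log(1-p)$ shows that the graph factor contributes the graph part of $-\sum_iW_i^J(\sigma_i)$, up to $O(q^3/N)$. The terms $\log\gamma_k$ cancel for a rearrangement. It remains to treat the features.

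Write $\bar M=\bar M^J$ and $V=V^J$, and let $\Pi$ be the law of $M$ given $X_{J^c}$. Neither $\Pi$ nor the law of $X_{J^c}$ depends on $\sigma$. Under the labels $y^\sigma$, the conditional density of $X_J$ relative to the standard Gaussian measure $\phi$ is
\[
\Lambda_\sigma(X_J)=\int\exp\Big(\sum_{i\in J}\big[\langle x_i,\mu'_{\sigma_i}\rangle-\tfrac12\|\mu'_{\sigma_i}\|^2\big]\Big)\,\Pi(dM').
\]
We show that w.o.p.\ $\log\Lambda_\sigma=\sum_{i\in J}f_i^J(\sigma_i)+o(1)$ for all $\sigma\in[K]^J$.

\emph{Step 1: a projection of $M$ is close to $V$.} If $d\le N^{1/3}$, let $P=\Id_d$ and $\delta=N^{-1/4}$. Otherwise, let $P$ be the projection onto the column space of $\bar M$, and let $\delta=N^{-1/10}$. We claim that
\begin{equation}\label{eq:PM}
\P(\|PM-V\|>\delta)\le Ce^{-L}.
\end{equation}
In the first case, $\Id-Q=(\Gamma+S)^{-1}S$ gives $(\Id-Q)^\top\Gamma(\Id-Q)\preceq S$. By \eqref{eq:Xi},
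\[
\|M-V\|\le\|S\|^{1/2}+\|\bar M-M\|\,\|Q\|\lesssim N^{-1/3}.
\]
In the second case, apply \eqref{eq:gauss} to the part of $\Xi$ orthogonal to the columns of $M$. It shows that the least singular value of $\bar M$ is at least $c\sqrt{d/N}$. Lemma~\ref{lem:cent} and $(\Gamma+S)Q=\Gamma$ give $\|\bar M^\top(M-V)\|\lesssim\omega\eps$. Since $PV=V$ and $\omega^2/d\le N^{-1/3+o(1)}$,
\[
\|PM-V\|\lesssim\frac{\omega\eps}{\sqrt{d/N}}=\sqrt{L\omega^2/d}\le N^{-7/60+o(1)}.
\]
This proves \eqref{eq:PM}. Put $\cG=\{M':\|PM'-V\|\le\delta\}$. By Markov's inequality and Lemma~\ref{lem:cent}, w.o.p.\ $\Pi(\cG^c)\le e^{-L/2}$ and $\|V\|\lesssim\sqrt q$. We work on this event, which depends only on $X_{J^c}$. Split $\Lambda_\sigma=\Lambda_\sigma^{\mathrm{good}}+\Lambda_\sigma^{\mathrm{bad}}$ into the integrals over $\cG$ and $\cG^c$.

\emph{Step 2: the good part.} Call $X_J$ \emph{typical} if $\|Px_i\|\le\delta^{-3/4}$ and $|f_i^J(k)|\le q^2$ for all $i\in J$ and all $k$. When $d>N^{1/3}$, require also that the matrix $U$ with columns $(\Id-P)x_i$, $i\in J$, satisfies
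\[
\|U^\top U-d'\Id\|\le\zeta d',\qquad d'=d-K,\quad\zeta=\sqrt{L/d}.
\]
In that case $\zeta\theta^2\asymp\sqrt{Lq\omega^2/d}\to0$, and \eqref{eq:gauss} gives $\|U^\top U-d'\Id\|\lesssim\theta^2+\theta q+q\sqrt d=o(\zeta d')$ w.o.p. The other conditions follow from \eqref{eq:PM}, Lemma~\ref{lem:cent} and Gaussian tails, since the $z_i$, $i\in J$, are independent of $(M,X_{J^c})$. So $X_J$ is typical w.o.p.

For typical $X_J$ and $M'\in\cG$, uniformly,
\[
\langle x_i,P\mu'_k\rangle-\tfrac12\|P\mu'_k\|^2=f_i^J(k)+O(\delta^{1/4}+\delta\sqrt q).
\]
If $P\ne\Id_d$, the remaining factor of the integrand is $\exp(\langle U,F\rangle-\|F\|_{\mathrm F}^2/2)$, where $F$ has columns $(\Id-P)\mu'_{\sigma_i}$ and $\|F\|\lesssim\theta$. The density of $\Pi$ relative to the Haar prior is proportional to $\exp(\sum_kN_k\langle\bar Me_k,\mu_k'\rangle)$. Thus $\Pi$ and $\cG$ are invariant under the orthogonal group of $\ker P$, and we may average the remaining factor over this group. By Lemma~\ref{lem:sphere}, the average is $1+o(1)$. For typical $X_J$ we conclude that
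\begin{equation}\label{eq:good}
\log\Lambda_\sigma^{\mathrm{good}}=\sum_{i\in J}f_i^J(\sigma_i)+o(1),\qquad\text{and in particular}\quad|\log\Lambda_\sigma^{\mathrm{good}}|\le rq^2+1.
\end{equation}

\emph{Step 3: the bad part.} We have $\int\Lambda_\sigma^{\mathrm{bad}}d\phi=\Pi(\cG^c)\le e^{-L/2}$. Let $\mathcal B$ be the set of typical $X_J$ with $\max_\sigma\Lambda_\sigma^{\mathrm{bad}}>e^{-L/4}$. Then $\phi(\mathcal B)\le K^re^{-L/4}$. The true conditional density of $X_J$ is $\Lambda_{y_J}$, so
\[
\P(X_J\in\mathcal B\mid X_{J^c})\le e^{rq^2+1}\phi(\mathcal B)+e^{-L/2}\le e^{-L/5}.
\]
For typical $X_J\notin\mathcal B$, \eqref{eq:good} gives $\Lambda_\sigma^{\mathrm{bad}}=o(\Lambda_\sigma^{\mathrm{good}})$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
We use Lemma~\ref{lem:scores}, whose proof does not rely on this proposition. The class proportions in $\cU$ are $\gamma_k+o_\P(1)$, so we may condition on a $y$ for which they are $\gamma_k+o(1)$. Note that $|\cU|=O(1/R)=e^{O(q)}$. By Lemma~\ref{lem:scores}(b) and a union bound, with probability $1-o(1)$,
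\begin{equation}\label{eq:transfer}
\wh W_i=W_i+O(1/q)\quad\text{for all $i\in\cU$ with }\min_{\ell\ne y_i}\min\{W_i(\ell),\wh W_i(\ell)\}\le T+1.
\end{equation}
It therefore suffices to prove (a) and (b) for $W_i$ and every $T$. Part (b) follows from Lemma~\ref{lem:ldp}(b) and a union bound.

For an interval $\mathcal J\subset(-\infty,T]$, let $\mathcal E_i(\ell,\mathcal J)$ be the event that $W_i(\ell)\in\mathcal J$ and $W_i(\ell')>T$ for all $\ell'\notin\{y_i,\ell\}$. By Lemma~\ref{lem:scores}(a), w.o.p.\ $W_i=W_i^J+O(1)$ for all $i\in J$, and the error is $O(1/q)$ if $J$ spans no edge. Conditional independence and Lemma~\ref{lem:ldp} then give
\begin{gather}
\P\Big(J\text{ spans an edge, and }\min_{\ell\ne y_i}W_i(\ell)\le T+1\text{ for all }i\in J\Big)=o(R^{|J|}),\label{eq:noedge}\\
\P\Big(\bigcap_{i\in J}\mathcal E_i(\ell_i,\mathcal J_i)\Big)=\prod_{i\in J}\Big(\frac{R_{y_i\ell_i}}{\gamma_{y_i}}\int_{\mathcal J_i}e^{t_{y_i\ell_i}x}dx\Big)+o(R^{|J|}).\label{eq:fact}
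\end{gather}
Partition $(-\infty,T]$ into finitely many intervals. For each node, the corresponding events $\mathcal E_i(\ell,\mathcal J)$ are disjoint. So the mixed factorial moments of the counts $\sum_{i\in\cU:y_i=k}\one\{\mathcal E_i(\ell,\mathcal J)\}$ involve only distinct nodes. By \eqref{eq:fact}, they converge to those of independent Poisson variables with means $\lambda_{k\ell}\int_{\mathcal J}e^{t_{k\ell}x}dx$. Together with (b), this proves (a).

Every $i\in\cS$ has $\min_{\ell\ne y_i}\wh W_i(\ell)\le T$, so $|\cS|=O_\P(1)$ by (a). By \eqref{eq:transfer} and \eqref{eq:noedge} for pairs, $\cS$ spans no edge with probability $1-o(1)$. For fixed $r$, there are $e^{O(q)}$ sets $J\subset\cU$ with $|J|\le r$, so Lemmas~\ref{lem:lik} and~\ref{lem:scores}(a) hold for all of them at once. Taking $J=\cS$ and using \eqref{eq:transfer} proves (c).
\end{proof}

\section{Performance of optimal spectral estimator}
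We keep the notation of Appendix~\ref{app:A} and condition on $M$. Let $Y\in\{0,1\}^{N\times K}$ be the membership matrix of $y$, and let $E=G-Y\Gamma Y^\top$. Then $E=YM^\top Z^\top+ZMY^\top+ZZ^\top-d\,\Id$. By \eqref{eq:gauss} and \eqref{eq:scales}, w.o.p.
\begin{equation}\label{eq:norms}
\|E\|\lesssim N\omega,\qquad\|G\|\lesssim N\theta^2,\qquad\|X\|\lesssim\sqrt N\omega,\qquad\|XM\|\lesssim\sqrt N\theta^2.
\end{equation}
Lemma~\ref{lem:cent} with $J=\emptyset$ gives $\|B^\top GB-\Gamma\|\lesssim\eps\theta^2$ w.o.p. On these events, every labeling $\sigma$ that mislabels or omits $h=o(N)$ nodes satisfies
\begin{equation}\label{eq:B}
\|B_\sigma-B\|_{\mathrm F}\lesssim\sqrt h/N,\qquad\|B_\sigma^\top GB_\sigma-\Gamma\|\lesssim(\sqrt{h/N}+\eps)\,\theta^2.
\end{equation}

\begin{lemma}\label{lem:init}
W.o.p., $\mathrm{Init}(X)$ mislabels $O(Nq^{-10})$ nodes, up to a permutation. The same holds for $\mathrm{Init}(X_{-i})$, for each $i$.
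\end{lemma}
\begin{proof}
The second claim is the first one for $N-1$ nodes.

\emph{The spectral step.} The rank-$K$ approximation of $G$ is within $O(\|E\|)$ of $Y\Gamma Y^\top$ in Frobenius norm. So is the matrix of fitted centers, because $Y\Gamma Y^\top$ has only $K$ distinct rows. Rows of $Y\Gamma Y^\top$ from different classes are at distance at least $3c\sqrt N\theta^2$ for some $c>0$. All but $O(N\omega^2/\theta^4)=O(N/q)$ nodes therefore have a center within $c\sqrt N\theta^2$ of their row. Every class contains such nodes, and such nodes from different classes have different centers. As there are only $K$ centers, these nodes are clustered correctly.

\emph{A Lloyd step.} The ideal criterion $\Gamma_{y_ik}-\Gamma_{kk}/2$ is maximized at $k=y_i$, with a gap of at least $5c\theta^2$ for some $c>0$. Let $h_*$ be the number of $i$ with $\max_k|(GB)_{ik}-\Gamma_{y_ik}|>c\theta^2$. If $\sigma$ has $h=o(N)$ errors, write
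\[
GB_\sigma=GB+Y\Gamma Y^\top(B_\sigma-B)+E(B_\sigma-B).
\]
By \eqref{eq:B}, the entries of the middle term are $o(\theta^2)$, and $B_\sigma^\top GB_\sigma=\Gamma+o(\theta^2)$. The last term has squared Frobenius norm $O(\omega^2h)$, so only $O(h/q)$ of its rows have an entry exceeding $c\theta^2$ in absolute value. Thus \eqref{eq:lloyd} leaves at most $h_*+Ch/q$ errors. It remains to show that $h_*\lesssim Nq^{-10}$, since nine steps then suffice.

\emph{The bound on $h_*$.} Let $\bar\mu_k$ be the sample mean of class $k$. Then
\[
(GB)_{ik}=(B^\top GB)_{y_ik}+\langle x_i-\bar\mu_{y_i},\bar\mu_k\rangle.
\]
Gaussian residuals are independent of the sample means. So, given the sample means and for fixed $k$, the last terms have the joint law of $\|\bar\mu_k\|(g_i-\bar g_{y_i})$, where the $g_i$ are independent standard Gaussians with class averages $\bar g_\nu$. W.o.p., $\|\bar\mu_k\|\lesssim\omega$ and $|\bar g_\nu|\le1$. A node counted by $h_*$ must then have $|g_i|\ge c'\sqrt q$, which has probability $e^{-\Omega(q)}$. By Hoeffding's inequality, there are at most $Nq^{-10}$ such nodes, except with probability $e^{-Nq^{-20}}$. Summing over $k$ finishes the proof.
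\end{proof}

\begin{lemma}\label{lem:scores}
\begin{enumerate}[label=(\alph*)]
\item For $i\in J$, w.o.p.\ $\max_k|\wh f_i(k)-f_i^J(k)|\lesssim1/q$.
\item There is a constant $C$ such that, for every fixed $T$,
\[
\P\Big(\min_{\ell\ne y_i}\min\{W_i(\ell),\wh W_i(\ell)\}\le T,\ \ \max_\ell|\wh W_i(\ell)-W_i(\ell)|>C/q\Big)=o(R).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ be $\mathrm{Init}(X_{-i})$, renamed to agree best with $y$. By Lemma~\ref{lem:init}, w.o.p.\ this is the naming used in $\wh s_i$, so we compute all estimates from $\sigma$. Then $\wh V$ is a function of $X_{-i}$.

(a) Put $\eta=q^{-5}$, $\wh Q=(\wh\Gamma+\wh S)^{-1}\wh\Gamma$ and $D=\wh Q-Q$. By Lemma~\ref{lem:init}, \eqref{eq:B} and $\Gamma\succeq0$, w.o.p.
\[
\|B_\sigma-B^J\|\lesssim\eta/\sqrt N,\qquad\|\wh\Gamma-\Gamma\|\lesssim\eta\theta^2,\qquad\|\wh S-S\|\lesssim\eta d/N.
\]
Lemma~\ref{lem:scales} gives $\|\wh Q\|+\|D\|\lesssim\theta^2/\omega^2$. The identity
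\[
(\Gamma+S)D=(\wh\Gamma-\Gamma)-(\wh\Gamma-\Gamma+\wh S-S)\wh Q
\]
then gives $\|(\Gamma+S)D\|\lesssim\eta\theta^2$. Hence both $D^\top(\Gamma+S)D$ and $\Gamma D=Q^\top(\Gamma+S)D$ have norm $O(\eta q)$. By Lemma~\ref{lem:cent},
\[
\|\bar M^JD\|^2+\|M^\top\bar M^JD\|\lesssim\eta q.
\]
Now $\wh V-V^J=X^\top(B_\sigma-B^J)\wh Q+\bar M^JD$. Bounding the first term with \eqref{eq:norms}, we find that w.o.p.
\[
\|\wh V-V^J\|\lesssim q^{-2},\qquad\|M^\top(\wh V-V^J)\|\lesssim q^{-4}.
\]
The vector $z_i$ is independent of $\wh V-V^J$, so $|\langle z_i,\wh v_k-v_k^J\rangle|\le1/q$ w.o.p. Also $\|V^J\|\lesssim\sqrt q$, so $\|\wh v_k\|^2-\|v_k^J\|^2=O(q^{-3/2})$. This proves (a).

(b) Given $y$, the graph is independent of $\sigma$. So $\wh p_{k\ell}$ has conditional mean $(1+O(q^{-10}))p_{k\ell}$, and Bernstein's inequality gives $\wh p_{k\ell}=(1+O(\eta))p_{k\ell}$ w.o.p. Let $b_i$ be the number of neighbors of $i$ that $\sigma$ mislabels. Each of them changes a margin by $O(1)$. Each of the other neighbors, of which there are at most $q^2$ w.o.p., changes it by $O(\eta)$. The remaining graph terms and the prior terms change by $O(\eta q)$. With (a), w.o.p.
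\[
\max_\ell|\wh W_i(\ell)-W_i(\ell)|\le Cb_i+C/q.
\]
It thus suffices to bound $\P(b_i\ge1,\ W_i(\ell)\le T+1+Cb_i)$ for each $\ell\ne y_i$.

Condition on $X_{-i}$ satisfying Lemmas~\ref{lem:cent} and~\ref{lem:init}, and tilt by $e^{-tW_i(\ell)}$ with $t=t_{y_i\ell}$. Under the tilted law, $b_i$ is a sum of $O(Nq^{-10})$ independent Bernoulli variables with means $O(q/N)$. So the tilted expectation of $e^{Cb_i}\one\{b_i\ge1\}$ is $O(q^{-9})$. By Lemma~\ref{lem:ldp}(a), the probability is at most
\[
e^{t(T+1)}\,\E\big[e^{-tW_i(\ell)}e^{Cb_i}\one\{b_i\ge1\}\big]\lesssim q^{-9}e^{-I_*}=o(R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
(a) By Lemmas~\ref{lem:scores}(b) and~\ref{lem:ldp}(a), a node $i$ of class $k$ is misclassified with probability at most
\[
\sum_{\ell\ne k}\P(W_i(\ell)\le C/q)+o(R)=\frac1{\gamma_k}\sum_{\ell\ne k}\frac{R_{k\ell}}{t_{k\ell}}+o(R).
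\]
Average over $\cV_\sU$ and use $m_k/m=\gamma_k+o(1)$.

(b) If $mR\to0$, then $\P(\psi_m>0)\le m\,\E\psi_m\to0$. Otherwise, along a subsequence, either $mR\to\infty$ or the parameters lie in the critical window with some $\lambda_{k\ell}>0$. In the latter case $\Phi\le\P(\xi_{k\ell}+\xi_{\ell k}>0)<1$. In both cases Theorem~\ref{thm:imp} rules out exact recovery.

(c) Apply Proposition~\ref{prop:poisson} with $\cU=\cV_\sU$. The number of nodes with a negative margin converges to a Poisson variable with mean $\sum_{k\ne\ell}\lambda_{k\ell}/t_{k\ell}=\lambda$, and ties have vanishing probability. As this number is $O_\P(1)$, it equals $m\psi_m$ with probability $1-o(1)$.

For $\widetilde y$, the names of the clusters do not matter if the $m_k$ are equal. Otherwise they are correct with probability $1-O(R)$, because the bound in (a) also applies to the $K$ chosen revealed nodes. A labeling $\sigma\ne y_\sU$ with the correct class sizes defines a directed multigraph on $[K]$, with an arc $y_i\to\sigma_i$ for each moved node. Its in-degrees equal its out-degrees, so it splits into cycles. If every cycle has positive $\wh\xi$-weight, then $\sum_i\wh W_i(\sigma_i)>0$ for every such $\sigma$, and so $\widetilde y=y_\sU$. By \eqref{eq:xi}, $\liminf\P(\psi_m(y,\widetilde y)=0)\ge\Phi$. Theorem~\ref{thm:imp} gives the reverse bound.
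\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\Gamma=\theta^2uu^\top$ with $u=(1,-1)^\top$, and $S=(2d/N)\Id$. So $\Delta_{12}^2=4c_\tau q$. By symmetry $t_{12}=1/2$, and then $I_{12}(1/2)=I_\tau q$, $|I_{12}''(1/2)|=v_\tau q$ and $R=4R_{12}$. This gives the formula for $R$. Part (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:ach}(a).

For (b), $mR\to0$ is equivalent to $I_\tau q-\log m+\frac12\log q\to+\infty$. The last term matters only when $q\asymp\log m$, and then $\log q=\log\log m+O(1)$.

For (c), $\lambda_{12}=\lambda/4$, so $E_1=\frac\lambda2e^{\xi_{12}/2}$ and $E_2=\frac\lambda2e^{\xi_{21}/2}$ are independent standard exponential variables. Hence $\Phi=\P(E_1E_2>\lambda^2/4)$, which is the stated integral.
\end{proof}

\section{The analysis of the linear graph convolution}
\begin{proof}[Proof of Theorem~\ref{thm:gcn}]
Put $\kappa=\log(a/b)$. By \eqref{eq:binary}, $\theta^2=c_\tau q+O(d/N)$. W.o.p., all degrees and all $\|x_j\|$ are $N^{o(1)}$. We have
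\[
\wh w=\theta\,(y^\top A_{\cdot\sL}y_\sL)\,\mu+Z^\top A_{\cdot\sL}y_\sL.
\]
By Bernstein's inequality, w.o.p.\ $y^\top A_{\cdot\sL}y_\sL$ has the sign of $\kappa$ and is of order $Nq$. Given $A$, the second term is Gaussian, and its norm is at most $N^{1/2+o(1)}$ w.o.p. So $\wh w/\|\wh w\|=\sign(\kappa)\mu+O(N^{-1/3})$. After multiplication by $|\kappa|/(\theta\|\wh w\|)$, the margin $y_i((A+\rho\Id)X\wh w)_i$ therefore equals $W+o(1)$ w.o.p., where
\[
W=2\theta^2+2\theta g_i+\kappa\sum_{j\ne i}A_{ij}(y_iy_j+g_j/\theta)
\]
and the $g_j=y_i\langle z_j,\mu\rangle$ are independent standard Gaussians. Since $\P(A_{ij}=1)e^{-\kappa y_iy_j/2}=\sqrt{\alpha\beta}$,
\[
\log\E e^{-W/2}=-\frac{\theta^2}2-\frac{N(\alpha+\beta)}2+N\sqrt{\alpha\beta}\,e^{\kappa^2/(8\theta^2)}+o(1)=-I_\tau q+\frac{\sqrt{a_\tau b_\tau}\,\kappa^2}{8c_\tau}+o(1).
\]
Tilt by $e^{-W/2}$. Then $2\theta^2+2\theta g_i$ has law $\cN(0,4\theta^2)$. Each edge at $i$ has probability $(1+O(1/q))\sqrt{\alpha\beta}$, and if it is present, $g_j$ has law $\cN(-\kappa/(2\theta),1)$. As $\sum_{j\ne i}y_iy_j=-1$, the tilted mean of $W$ is $O(1)$. Its tilted variance is $(1+o(1))v_\tau q$, and the third absolute moments of the edge terms sum to $O(q)$. Lemma~\ref{lem:llt} and monotonicity show that the error probability is $(2+o(1))\,\E e^{-W/2}/\sqrt{2\pi v_\tau q}$, as claimed.
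\end{proof}

\section{Auxiliary lemmas and proofs}
\begin{lemma}\label{lem:scales}
Let $\Gamma'\succeq0$ satisfy $\|\Gamma'\|\lesssim\theta^2$, and let $S'$ be diagonal with entries of order $d/N$. Then $\|(\Gamma'+S')^{-1}\Gamma'\|\lesssim\theta^2/\omega^2$. Moreover, \eqref{eq:scales} holds, and the $t_{k\ell}$ are bounded away from $0$ and $1$.
\end{lemma}
\begin{proof}
With $F=S'^{-1/2}\Gamma'S'^{-1/2}$, the matrix equals $S'^{-1/2}(F+\Id)^{-1}FS'^{1/2}$. Its norm is at most $C\|F\|/(1+\|F\|)\lesssim\theta^2/\omega^2$.

Assumption~\ref{ass} gives $\theta^2\asymp\omega\sqrt q$ and $q\lesssim\theta^2$. If $\theta^2\ge d/N$, then $\omega^2\asymp q$; otherwise $\omega^2\le2d/N$. Next, $\|H\|\le\|\Gamma\|\|Q\|\lesssim q$. For $u=e_k-e_\ell$,
\[
\Delta_{k\ell}^2\ge\|\Gamma u\|^2/\|\Gamma+S\|\gtrsim(u^\top\Gamma u)^2/\omega^2\asymp q.
\]
So $-I_{k\ell}''\asymp q$ on $[0,1]$. Since $I_{k\ell}(0)=I_{k\ell}(1)=0$, it follows that $q\lesssim I_{k\ell}(t_{k\ell})\lesssim q\min\{t_{k\ell},1-t_{k\ell}\}^2$. This gives the remaining claims.
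\end{proof}

\begin{lemma}\label{lem:llt}
Let $W$ be a sum of independent random variables, let $t\in[t_0,1]$, and tilt its law by $e^{-tW}$. Suppose that, under the tilted law, $W$ has mean $O(1)$ and variance $(1+o(1))v$ with $v\asymp q$. Suppose also that one summand is Gaussian with variance of order $q$, and that the tilted third absolute central moments of the others sum to $O(q)$. Then, for fixed $x$,
\[
\P(W\le x)=(1+o(1))\,\E e^{-tW}\,\frac{e^{tx}}{t\sqrt{2\pi v}}.
\]
\end{lemma}
\begin{proof}
By Lyapunov's theorem, the tilted characteristic function of $W/\sqrt v$ converges to $e^{-u^2/2}$. The Gaussian summand bounds it by $e^{-cu^2}$. Let $g$ be the tilted density of $W$. By Fourier inversion, $\sqrt{2\pi v}\,g$ is uniformly bounded and tends to $1$ pointwise. Apply dominated convergence to $\P(W\le x)=\E e^{-tW}\int_{-\infty}^xe^{tu}g(u)\,du$.
\end{proof}

\begin{lemma}\label{lem:sphere}
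Let $s$ be fixed and $U,F\in\R^{d'\times s}$. Suppose that $\|U^\top U-d'\Id\|\le\zeta d'$, where $\zeta\to0$, $\zeta^2d'\to\infty$ and $\zeta\|F\|^2\to0$. For a Haar orthogonal matrix $O$,
\[
\E_O\exp\langle U,OF\rangle=\exp\big(\|F\|_{\mathrm F}^2/2+o(1)\big).
\]
\end{lemma}
\begin{proof}
Call the left side $\Psi(U)$. The function $\Psi$ is convex and invariant under left multiplication by orthogonal matrices. If $U_1^\top U_1\preceq U_2^\top U_2$, then $U_1$ is a contraction times $U_2$, and every contraction is a convex combination of orthogonal matrices. So $\Psi(U_1)\le\Psi(U_2)$ in that case.

Let $\Omega\in\R^{d'\times s}$ be standard Gaussian, let $\mathcal A=\{U':\|U'^\top U'-d'\Id\|\le\zeta d'\}$, and put $c_\pm^2=(1\pm\zeta)/(1\mp\zeta)$. When $\Omega\in\mathcal A$, we have $\Psi(c_-\Omega)\le\Psi(U)\le\Psi(c_+\Omega)$. Rotation invariance and a Gaussian shift give
\[
\E\big[\Psi(c_\pm\Omega)\one\{\Omega\in\mathcal A\}\big]=e^{c_\pm^2\|F\|_{\mathrm F}^2/2}\,\P(\Omega+c_\pm F\in\mathcal A).
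\]
Since $\sqrt{d'}+\|F\|^2=o(\zeta d')$, both $\Omega$ and $\Omega+c_\pm F$ lie in $\mathcal A$ with probability $1-o(1)$. Finally, $c_\pm^2\|F\|_{\mathrm F}^2=\|F\|_{\mathrm F}^2+o(1)$.
\end{proof}

\end{document}
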